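\documentclass[onefignum,onetabnum]{siamart171218}
\usepackage{amsfonts,amssymb,amsopn}
\usepackage{algorithmic}
\newsiamremark{remark}{Remark}
\DeclareMathOperator{\cond}{cond}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\headers{Coupled Row Sampling for CholeskyQR}{}

\title{Coupled Row Sampling Preconditions CholeskyQR\\ Down to the Coherence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized QR-CholeskyQR preconditions a tall $m\times n$ matrix with the $R$ factor of $l$ sampled rows. Fan, Guo and Lin bounded the resulting condition number for independent draws. Their bounds need $l\gtrsim\mu\log n$, where $\mu$ is $m$ times the coherence for uniform sampling and $\mu=n$ for leverage score sampling. We keep the law of each draw and the weight of each row, and change only the dependence between the draws. For every $l>\mu$ we construct a coupling whose condition number is bounded, with probability one, in terms of $\delta=1-\mu/l$ alone. When $l-n\ge\log(1/\delta)$ the bound is $O(\delta^{-1}\sqrt{\log(2/\delta)})$. The threshold $\mu$ is sharp, and the bound is optimal up to the square root of the logarithm. We also give a one-pass sampler whose smallest singular value never falls below the Marchenko--Pastur edge.
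\end{abstract}

\section{Introduction}
\label{sec:intro}

Least squares solvers, block Krylov methods and the randomized SVD all rely on the factorization
\[
A=QR,\qquad A,Q\in\R^{m\times n},\quad R\in\R^{n\times n},\quad m\gg n,
\]
where $Q^TQ=I$ and $R$ is upper triangular. CholeskyQR computes it with little communication, but it is accurate only for well-conditioned input. Fan, Guo and Lin \cite{FGL} therefore extract a submatrix $A_1$ of $l$ rows, compute its $R$ factor $R_1$, and apply CholeskyQR to $X=AR_1^{-1}$.

Their main results bound $\cond(X)$. Let $q_i$ be the $i$th row of $Q$ and let $\theta(Q)=\max_i\|q_i\|^2$. Put $\mu=m\theta(Q)$ if rows are drawn with equal probability. Put $\mu=n$ if row $i$ is drawn with probability $\|q_i\|^2/n$ and scaled by $\|q_i\|^{-1}$. For independent draws, Theorems 3.3 and 3.4 of \cite{FGL} bound $\cond(X)$ up to a failure probability of the form $ne^{-cl/\mu}$. They are thus informative only for $l\gtrsim\mu\log n$. In contrast, Theorem 3.5 of \cite{FGL} shows that a Gaussian sketch has $\cond(X)\le 8/(1-n/l)$ with high probability, even when $l$ is only slightly larger than $n$.

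In this paper we show that row extraction also works in that regime, once the draws are allowed to depend on each other. For every $l>\mu$ there are random indices $i_1,\dots,i_l$, each with exactly the law used in \cite{FGL}, such that with probability one
\begin{equation}
\label{eq:main}
\cond(X)\le 1+C\rho\,\sqrt{\log(2/\delta)}\;\delta^{-1-\frac{1}{l-n+1}},
\qquad \rho=\sqrt{\mu/l},\quad \delta=1-\rho^2 .
\end{equation}
Here $C$ is an absolute constant. The factor $\delta^{-1/(l-n+1)}$ is never larger than $\delta^{-1/2}$, and it is at most $e$ when $l-n\ge\log(1/\delta)$.

The result has three features. First, the sample size drops from order $\mu\log n$ to the exact threshold $\mu$. To our knowledge, earlier dimension-free bounds with prescribed probabilities and weights require $l$ to exceed $\mu$ by a fixed constant factor. Second, there is no failure event. Third, for $l-n\ge\log(1/\delta)$ the growth as $l$ approaches $\mu$ is that of a Gaussian sketch, up to $\sqrt{\log(2/\delta)}$. Like the leverage score distribution, the coupling depends on $Q$. So \eqref{eq:main} describes what row extraction can achieve, and it does not give a faster QR algorithm.

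The paper is arranged as follows. \Cref{sec:algs} reviews earlier work and introduces the samplers. \Cref{sec:proof} proves \eqref{eq:main}, a sharp bound on the smallest singular value, and lower bounds. \Cref{sec:app} gives two applications. A standard rounding argument is deferred to \cref{app:round}.

\section{Row extraction and its couplings}
\label{sec:algs}

Throughout, $A$ has full column rank and arithmetic is exact. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|w|=\sum_iw_i$ for a nonnegative vector $w$.

Let $\pi$ be a probability vector on the rows, with $\pi_i>0$ whenever $q_i\ne0$. Rows with $\pi_i=0$ are discarded. A \emph{coupling of $l$ draws from $\pi$} is a random list $i_1,\dots,i_l$ in which every entry has law $\pi$. The $t$th row of $A_1$ is $\pi_{i_t}^{-1/2}A(i_t,:)$. As in \cite{FGL}, repetitions are allowed. Define
\[
\mu=\max_i\frac{\|q_i\|^2}{\pi_i},\qquad
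u_i=\frac{q_i^T}{\sqrt{\mu\pi_i}},\qquad
\tau_i=\mu\pi_i,\qquad
G(w)=\sum_iw_iu_iu_i^T .
\]
For the two laws of \cref{sec:intro} this gives the values of $\mu$ stated there. In general,
\begin{equation}
\label{eq:normal}
\|u_i\|\le1,\qquad G(\tau)=I,\qquad |\tau|=\mu\ge n .
\end{equation}
If $A_1=PA$ has full rank, then $R_1R^{-1}$ has the singular values of $PQ$, and $X=Q(R_1R^{-1})^{-1}$. Hence, as in \cite[Proposition 3.1]{FGL},
\begin{equation}
\label{eq:cond}
\cond(X)^2=\cond(G(\chi)),\qquad \chi_i=\#\{t:i_t=i\}.
\end{equation}

\subsection{Existing methods review}

\paragraph{Independent draws and oblivious sketches}
Ipsen and Wentworth \cite{IW} analyze uniform sampling in terms of coherence. The factor $\log n$ cannot be removed for independent draws. Indeed, if the columns of $Q$ have disjoint supports of equal size, full rank is a coupon collector event. Later analyses of randomized CholeskyQR \cite{Bal,GI,CQRRPT} accept general subspace embeddings. Sparse and Hadamard-type embeddings with $O(n)$ rows are now known \cite{Hei,Yang}, but they combine rows of $A$ instead of extracting them.

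\paragraph{Selection without prescribed probabilities}
For every $l>n$, Batson, Spielman and Srivastava \cite{BSS} select $l$ rows with $\cond(X)\le(\sqrt l+\sqrt n)/(\sqrt l-\sqrt n)$. Their algorithm chooses the weights itself, and so does its randomized one-sided variant \cite{CD}. Equal or controlled weights are possible near $l=n$, for the lower spectral bound \cite{BSU} and for both bounds \cite{BV}. None of these results prescribes how often a given row is used.

\paragraph{Rounding with prescribed probabilities}
The solution of the Kadison--Singer problem \cite{MSS} and its refinements \cite{KLS,XXZ} round a fractional selection with an additive spectral error. Polynomial-time versions are given in \cite{EJ,JSS}, and Ercan \cite{Erc} obtains rounding laws with prescribed means. In our normalization the error is a constant times $\rho$, relative to the mean. Such an estimate bounds the smallest eigenvalue only when $\rho$ is below a fixed constant. For example, the constant $3$ of \cite{XXZ} requires about $l>9\mu$ when $l\ll m$. Lau and Zhou \cite{LZ} keep a lower spectral bound and nearly preserve a linear cost, with an additive loss involving $n$ times the largest cost. At the other extreme, the determinantal process \cite{HKPV} has leverage score marginals with $l=n$, but its condition number has no dimension-free bound.

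\subsection{The barrier sampler}

Let $v_1,\dots,v_N\in\R^n$ and $\gamma>0$. For $b\in[0,1]^N$ put
\[
M(b)=\sum_jb_jv_jv_j^T-\gamma I .
\]
\Cref{alg:barrier} rounds $b$ one coordinate at a time and keeps $M(b)$ positive definite.

\begin{algorithm}[htbp]
\caption{$\xi=\texttt{BarrierSample}(v,b,\gamma)$, where $M(b)\succ0$}
\label{alg:barrier}
\begin{algorithmic}[1]
\FOR{$j=1$ to $N$}
\STATE $x=b_j+b_j(1-b_j)\,v_j^TM(b)^{-1}v_j$.
\STATE Set $b_j=1$ with probability $\min\{1,x\}$, and $b_j=0$ otherwise.
\ENDFOR
\STATE Return $\xi=b$.
\end{algorithmic}
\end{algorithm}

With rank-one updates of $M(b)^{-1}$, it costs $O(Nn^2+n^3)$ operations. The rule is the chain rule for Bernoulli sampling reweighted by $\det M(\xi)$. For $\gamma=0$ this is a form of volume sampling. For $\gamma>0$ the reweighted measure is signed, and we clip the conditional probabilities that exceed one. The barrier is the lower barrier of \cite{BSS}, and following a conditional expected determinant is the idea behind interlacing families \cite{MSS}.

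\subsection{Strategy for the two-sided bound}

The barrier sampler does not control the largest eigenvalue. We therefore build the coupling in three steps.
\begin{enumerate}
\item Draw a well-conditioned \emph{pool} of $O(\mu\log(2/\delta))$ rows.
\item Run \cref{alg:barrier} on the pool. The output inherits the upper bound of the pool.
\item Add rows until there are exactly $l$, with exactly the right means.
\end{enumerate}
The difficulty is in the first step. The second step keeps a row with probability close to its leverage score \emph{within the pool}, and the probabilities have only a relative slack $\delta$. So the pool must preserve every leverage score in expectation to accuracy $\delta$. Obtaining this from a $(1\pm\delta)$ spectral approximation would take a pool of order $\mu/\delta^2$. Instead we round with determinant weights, which make the leverage scores exact martingales. Intermediate samples that preserve a determinantal law were introduced by Derezi\'nski \cite{Der}. The inverse slack matrices that keep our pool bounded follow online row sampling \cite{CMP}; see also \cite{Vau}.

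\section{Theoretical analysis}
\label{sec:proof}

We analyze the barrier sampler first, then the pool, and then combine them. The only deep result used in the upper bounds is the theorem of Kyng, Luh and Song, which is stated in \cref{app:round}.

\begin{proposition}[Barrier Sampler]
\label{prop:barrier}
Suppose $\sum_jb_jv_jv_j^T\succeq\beta I$ with $\beta>\gamma>0$. The output $\xi$ of \cref{alg:barrier} has the following properties.
\begin{enumerate}
\item[(a)] Always $\sum_j\xi_jv_jv_j^T\succ\gamma I$. In particular, $|\xi|\ge n$.
\item[(b)] $\P[\xi_j=1]\le b_j+b_j(1-b_j)\,v_j^TM(b)^{-1}v_j$ for every $j$.
\item[(c)] $\E\,t^{|\xi|-n}\le e^{(t-1)\nu}$ for every $t\ge1$, where $\nu=|b|+n\gamma/(\beta-\gamma)$.
\end{enumerate}
In (b) and (c), $b$ denotes the input vector.
\end{proposition}

\begin{proof}
Consider step $j$, with current vector $b$ and $M(b)\succ0$. Nothing changes if $b_j\in\{0,1\}$, so assume $0<b_j<1$. Let $b^0,b^1$ be $b$ with its $j$th entry replaced by $0,1$. Let $D,D_0,D_1$ be the determinants of $M(b),M(b^0),M(b^1)$, and let $g=v_j^TM(b)^{-1}v_j$. Then $D_1=D(1+(1-b_j)g)$ and $D_0=D(1-b_jg)$, so
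\begin{equation}
\label{eq:weights}
x=b_jD_1/D,\qquad 1-x=(1-b_j)D_0/D .
\end{equation}
The move to $b^0$ occurs only if $x<1$. In that case $b_jg<1$, and so $M(b^0)\succ0$. Also $M(b^1)\succeq M(b)$. This proves (a).

Fix $t_1,\dots,t_N\ge1$. Define $\hat b_i=t_ib_i/(1-b_i+t_ib_i)\in[b_i,1]$ and
\[
H(b)=\prod_i(1-b_i+t_ib_i)\;\frac{\det M(\hat b)}{\det M(b)} .
\]
We claim that $H$ is a supermartingale along the algorithm. Let $\hat D_0,\hat D_1$ be $\det M(\hat b)$ with $\hat b_j$ replaced by $0,1$. Let $\Pi$ be the product above without its $j$th factor. The determinant is affine in each coordinate, so
\[
H(b)=\Pi\,\frac{(1-b_j)\hat D_0+t_jb_j\hat D_1}{(1-b_j)D_0+b_jD_1},
\qquad H(b^1)=\Pi\,\frac{t_j\hat D_1}{D_1}.
\]
If $x<1$, then $H(b^0)=\Pi\hat D_0/D_0$, and \eqref{eq:weights} gives $H(b)=(1-x)H(b^0)+xH(b^1)$.

If $x\ge1$, then $D_0\le0$ and the algorithm moves to $b^1$. Clearing the positive denominators shows that $H(b^1)\le H(b)$ is equivalent to $t_jD_0/D_1\le\hat D_0/\hat D_1$. Let $\hat M$ be the matrix whose determinant is $\hat D_1$. Since $\hat M\succeq M(b^1)\succ0$,
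\[
\frac{\hat D_0}{\hat D_1}=1-v_j^T\hat M^{-1}v_j\ \ge\ 1-v_j^TM(b^1)^{-1}v_j=\frac{D_0}{D_1}\ \ge\ t_j\frac{D_0}{D_1}.
\]
This proves the claim. Since $H(\xi)=\prod_it_i^{\xi_i}$, the input vector $b$ satisfies
\begin{equation}
\label{eq:gen}
\E\prod_it_i^{\xi_i}\le H(b).
\end{equation}

Take $t_j=2$ and all other $t_i=1$. Then \eqref{eq:gen} reads $1+\P[\xi_j=1]\le1+b_jD_1/D$, with the determinants evaluated at the input. This is (b).

Finally take all $t_i=t$, so that $\hat b\le tb$. Let $\lambda_1,\dots,\lambda_n\ge\beta$ be the eigenvalues of $\sum_jb_jv_jv_j^T$. Then
\[
H(b)\le e^{(t-1)|b|}\prod_{i=1}^n\frac{t\lambda_i-\gamma}{\lambda_i-\gamma}
\le e^{(t-1)|b|}\,t^n\Big(1+\frac{(t-1)\gamma}{\beta-\gamma}\Big)^n ,
\]
which gives (c).
\end{proof}

This already settles the smallest singular value, with the exact constant, when the number of rows is prescribed in expectation.

\begin{theorem}[Smallest Singular Value]
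\label{thm:edge}
Let $\theta=\theta(Q)<p<1$. Given $Q$, one can draw in $O(mn^2)$ operations a set $S$ of distinct rows such that $\P[i\in S]\le p$ for every $i$ and, with probability one,
\[
\sigma_{\min}(Q(S,:))>\sqrt{p(1-\theta)}-\sqrt{\theta(1-p)}\ \ge\ \sqrt p-\sqrt\theta .
\]
\end{theorem}

\begin{proof}
Write $p=\sin^2\alpha$ and $\theta=\sin^2\varphi$ with $0<\varphi<\alpha<\pi/2$. Put
\[
\gamma=\sin^2(\alpha-\varphi),\qquad y=\sqrt{\theta\gamma(1-\gamma)/(1-\theta)},\qquad \beta=\gamma+y .
\]
Then $y/(1-\gamma)=\tan\varphi\tan(\alpha-\varphi)<1$, so $\beta<1$. Run \cref{alg:barrier} with $v_i=q_i^T$ and all $b_i=\beta$, so that $M(b)=yI$. By \cref{prop:barrier}(b),
\begin{align*}
\P[i\in S]\le\beta+\frac{\beta(1-\beta)\theta}{y}
&=\gamma+\theta(1-2\gamma)+(1-\theta)y+\frac{\theta\gamma(1-\gamma)}{y}\\
&=\Big(\sqrt{\gamma(1-\theta)}+\sqrt{\theta(1-\gamma)}\Big)^2=p .
\end{align*}
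Part (a) gives $\sigma_{\min}>\sqrt\gamma$, which is the first inequality. The second follows from $\sqrt\gamma=(p-\theta)/\big(\sqrt{p(1-\theta)}+\sqrt{\theta(1-p)}\big)$.
\end{proof}

For $p=l/m$ the last bound is $(1-\rho)\sqrt{l/m}$, the Marchenko--Pastur edge. To control the largest singular value we use the following consequence of the Kadison--Singer theorem. We claim no novelty for it, and we prove it in \cref{app:round}. The notation $G(\cdot)$ is used for any finite family of vectors of norm at most one.

\begin{proposition}[Unbiased Rounding]
\label{prop:round}
Let $y\ge0$ and $G(y)\preceq BI$ with $B\ge1$. There is a random nonnegative integer vector $\zeta$ with $\E\zeta=y$ such that, always,
\[
\|G(\zeta)-G(y)\|\le C_0\sqrt B,\qquad |\zeta|\le\lceil|y|\rceil ,
\]
where $C_0=900$. If $|y|$ is an integer, then always $|\zeta|=|y|$.
\end{proposition}

The next proposition is the main step. The spectral error of the pool is a constant, yet the bias of its leverage scores is exponentially small in the oversampling factor $K$.

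\begin{proposition}[Pool]
\label{prop:pool}
Assume \eqref{eq:normal} and let $0<\eta\le1$. There are a number $K$ with $1\le K\le C_1\log(2/\eta)$, where $C_1$ is absolute, and a random $\zeta\in\Z_{\ge0}^m$ such that
\begin{enumerate}
\item[(a)] always $\frac K2I\preceq G(\zeta)\preceq2KI$ and $|\zeta|\le7K\mu$;
\item[(b)] $\E\zeta_i\le2K\tau_i$ for every $i$;
\item[(c)] $\E\big[\zeta_i\,u_i^TG(\zeta)^{-1}u_i\big]\le(1+\eta)\tau_i$ for every $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set
\[
T=\Big\lceil\log_2\frac{144}{\eta}\Big\rceil,\quad K=\max\{25000\,T,\,16C_0^2\},\quad
h=\frac1K,\quad \lambda=\frac K{100},\quad \varepsilon=\frac{32}\lambda .
\]
Replace each $u_i$ by $\lceil K\tau_i\rceil$ copies that share the weight $\tau_i$ equally. Index the copies by $j$ and call their weights $w_j^0\in(0,h]$. Then $G(w^0)=I$ and $|w^0|=\mu$. We change the weights $w$, starting from $w^0$, and each copy is rounded at most once.

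\emph{Step 1: the process.}
Suppose $G(w)\succeq I/2$, let $j$ be unrounded, and put $g=u_j^TG(w)^{-1}u_j\le2$. To \emph{round} $j$ means to replace $w_j$ by $h$ or by $0$, with respective probabilities
\[
Kw_j\big(1+(h-w_j)g\big)\qquad\text{and}\qquad(1-Kw_j)(1-w_jg).
\]
These numbers are nonnegative and sum to one. They are the probabilities of unbiased rounding, multiplied by the ratio of the new value of $\det G$ to the old one. Rounding $j$ therefore preserves the expectation of $f(w)/\det G(w)$ for every $f$ that is affine in $w_j$. For any copy $j'$, the function $w_{j'}\,\partial_{j'}\det G(w)$ is affine in each variable. Hence
\begin{equation}
\label{eq:mart}
w_{j'}\,u_{j'}^TG(w)^{-1}u_{j'}\quad\text{is a martingale, for every copy }j'.
\end{equation}
Write the new weight as $w_j^0+d_j+\Delta_j$, where $\Delta_j$ has conditional mean zero and conditional variance $\sigma_j^2$. Then $d_j=w_j^0(h-w_j^0)g$, and so
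\begin{equation}
\label{eq:step}
0\le d_j\le2hw_j^0,\qquad|\Delta_j|\le h,\qquad\sigma_j^2\le\min\{h^2/4,\,2hw_j^0\}.
\end{equation}

The process makes $T$ sweeps. Each sweep starts with $S_+=S_-=\varepsilon I$ and visits the unrounded copies in a fixed order. It skips $j$ if
\begin{equation}
\label{eq:skip}
u_j^T(S_+^{-1}+S_-^{-1})u_j>\lambda .
\end{equation}
Otherwise it rounds $j$ and adds $(\kappa_j\mp\Delta_j)u_ju_j^T$ to $S_\pm$, where $\kappa_j=4\lambda\sigma_j^2$.

\emph{Step 2: the spectrum.}
Consider one rounding. Let $S\succ0$ be $S_+$ or $S_-$ before it, let $y=\kappa_j\mp\Delta_j$, and let $c=u_j^TS^{-1}u_j\le\lambda$. Since $\lambda h=1/100$, \eqref{eq:step} gives $\kappa_j\le h/100$, $\kappa_j^2\le\sigma_j^2$ and $|y|c\le1/2$. The updated matrix $S'$ satisfies
\[
S'^{-1}=S^{-1}-\frac{y}{1+yc}\,S^{-1}u_ju_j^TS^{-1},
\]
and
\[
\E\frac{y}{1+yc}\ge\E[y-2cy^2]\ge\kappa_j-2\lambda(\kappa_j^2+\sigma_j^2)\ge0 .
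\]
Thus, conditionally on the past,
\begin{equation}
\label{eq:slack}
S'\succeq S/2\ \text{ always},\qquad \E S'^{-1}\preceq S^{-1}.
\end{equation}

In particular, $S_\pm$ stay positive definite. Summing over the copies rounded so far in a sweep, we get $\pm\sum\Delta_ju_ju_j^T\preceq\varepsilon I+\sum\kappa_ju_ju_j^T$. Each copy is rounded at most once. So over all sweeps together, $\sum\kappa_ju_ju_j^T\preceq8\lambda hI$ and $\sum d_ju_ju_j^T\preceq2hI$. By induction on the steps, the process is well defined and at all times
\begin{equation}
\label{eq:spectrum}
\|G(w)-I\|\le T\varepsilon+8\lambda h+2h\le0.128+0.08+2h\le\tfrac14 .
\end{equation}

\emph{Step 3: the unrounded copies lose their influence.}
Fix a copy $j_0$ and write $u=u_{j_0}$. Let $F$ be the set of unrounded copies, and define
\[
G_F=\sum_{j\in F}w_j^0u_ju_j^T\preceq I,\qquad z=G(w)^{-1}u,\qquad
a=z^TG_Fz,\qquad\iota=\one\{j_0\in F\}.
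\]
Put $V=a+\iota$. Let $Y=(1+2h)w_{j_0}^0$ while $j_0$ is unrounded, and $Y=w_{j_0}$ afterwards. By \eqref{eq:step}, $Y$ is a nonnegative supermartingale, and it changes only when $j_0$ is rounded.

Condition on the state at the start of a sweep. For the rest of this step, plain symbols refer to that state, primes refer to the end of the sweep, and a star refers to an intermediate moment. We claim that
\begin{equation}
\label{eq:contract}
\E[Y'V']\le\tfrac12YV .
\end{equation}

By \eqref{eq:slack}, the expectation of $Y^*S_\pm^{-1}$ does not increase at the visit to any $j\ne j_0$. At the visit to $j_0$ it at most doubles. Hence $\E[Y^*S_\pm^{-1}]\preceq(2Y/\varepsilon)I$ throughout the sweep. Apply Markov's inequality to \eqref{eq:skip} at the visit to $j$, and then use that $Y^*$ is a supermartingale. This gives
\begin{equation}
\label{eq:left}
\E\big[Y'\,\one\{j\in F'\}\big]\le\frac{4Y}{\varepsilon\lambda}=\frac Y8\qquad(j\in F).
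\end{equation}

Next write $G(w')-G(w)=W+D$, where $W=\sum\Delta_ju_ju_j^T$ and $D=\sum d_ju_ju_j^T$ are sums over the copies rounded in this sweep. The vector $z$ is fixed, and $\|z\|\le2$. At the visit to $j\ne j_0$, the cross term has mean zero, so $\E[Y^*\|W^*z\|^2]$ grows by at most $2hw_j^0(u_j^Tz)^2\,Y$. At the visit to $j_0$, the new value of $\|W^*z\|^2$ is at most twice the old value plus $8h^2$. Therefore
\[
\E[Y'\|Wz\|^2]\le Y(4ha+8h^2\iota).
\]
Also $0\preceq D\preceq2hG_F$, so $\|Dz\|^2\le4h^2a$. Together these give
\begin{equation}
\label{eq:move}
\E\big[Y'\|(W+D)z\|^2\big]\le16h\,YV .
\end{equation}

The resolvent identity gives $z'=z-G(w')^{-1}(W+D)z$. Since $G_{F'}\preceq I$ and $\|G(w')^{-1}\|\le2$,
\[
V'\le2z^TG_{F'}z+8\|(W+D)z\|^2+\iota' .
\]
By \eqref{eq:left} and \eqref{eq:move}, $\E[Y'V']\le(\frac14+128h)YV$. This proves \eqref{eq:contract}. Initially $Y\le2w_{j_0}^0$ and $V\le2$, so after $T$ sweeps
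\begin{equation}
\label{eq:decay}
\E[YV]\le4\cdot2^{-T}w_{j_0}^0 .
\end{equation}

\emph{Step 4: rounding the remaining copies.}
Let $w,F,z,a,Y,V$ now refer to the state after the last sweep. Apply \cref{prop:round} to $(Kw_j)_{j\in F}$ with $B=K$, and divide the result by $K$. Together with the weights outside $F$, this gives a vector $\tilde w$ with entries in $h\Z_{\ge0}$. Given the state, $L=G(\tilde w)-G(w)$ has mean zero, and $\|L\|\le C_0/\sqrt K\le1/4$. By \eqref{eq:spectrum},
\begin{equation}
\label{eq:final}
\tfrac12I\preceq G(\tilde w)\preceq\tfrac32I .
\end{equation}

Put $\tilde G_F=G_F+L$. Then $0\preceq\tilde G_F\preceq\frac54I$, and $\tilde G_F$ has conditional mean $G_F$. Hence $\|Lz\|^2\le\frac52z^T\tilde G_Fz+2a$ has conditional mean at most $\frac92a$. Moreover,
\[
u^TG(\tilde w)^{-1}u=u^TG(w)^{-1}u-z^TLz+z^TL\,G(\tilde w)^{-1}Lz .
\]
So the conditional mean of the left side is at most $u^TG(w)^{-1}u+9a$. If $j_0\notin F$, we multiply this by $\tilde w_{j_0}=w_{j_0}=Y$. If $j_0\in F$, we use instead that $\tilde w_{j_0}u^TG(\tilde w)^{-1}u\le2\tilde w_{j_0}$, which has conditional mean at most $2Y$. In both cases the conditional mean of $\tilde w_{j_0}u^TG(\tilde w)^{-1}u$ is at most $w_{j_0}u^TG(w)^{-1}u+9YV$. By \eqref{eq:mart} and \eqref{eq:decay},
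\begin{equation}
\label{eq:bias}
\E\big[\tilde w_{j_0}u^TG(\tilde w)^{-1}u\big]\le(1+36\cdot2^{-T})w_{j_0}^0\le(1+\eta/4)w_{j_0}^0 .
\end{equation}
Also $\E\tilde w_{j_0}\le\E Y\le(1+2h)w_{j_0}^0$.

It remains to bound the size. Let $Z$ count the copies rounded to $h$ during the sweeps. When copy $j$ is rounded, it goes to $h$ with conditional probability at most $2Kw_j^0$. Hence $\E e^Z\le e^{2(e-1)K\mu}\le e^{4K\mu}$, and
\[
\P[Z>5K\mu]\le e^{-K\mu}\le\eta/4 .
\]
Let $\zeta_i$ be the sum of $K\tilde w_j$ over the copies of $u_i$, conditioned on $Z\le5K\mu$. Then $|\zeta|\le5K\mu+\lceil K\mu\rceil\le7K\mu$, and \eqref{eq:final} gives the rest of (a). Conditioning multiplies expectations of nonnegative variables by at most $(1-\eta/4)^{-1}$. Summing the bound on $\E\tilde w_{j_0}$ and \eqref{eq:bias} over the copies of $u_i$ gives (b) and (c).
\end{proof}

We can now prove the main theorem.

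\begin{theorem}[Arbitrary Probabilities]
\label{thm:main}
There is an absolute constant $C$ with the following property. For every $A$, every $\pi$ and every integer $l>\mu=\max_i\|q_i\|^2/\pi_i$, there is a coupling of $l$ draws from $\pi$ such that, with probability one, $A_1$ has full rank and
\[
\cond(X)\le 1+C\rho\,\sqrt{\log(2/\delta)}\;\delta^{-1-\frac{1}{l-n+1}},
\qquad \rho=\sqrt{\mu/l},\quad\delta=1-\rho^2 .
\]
\end{theorem}

\begin{proof}
It suffices to construct a random count vector $\chi$ with $|\chi|=l$ and $\E\chi=l\pi$, and to bound $\cond(G(\chi))^{1/2}$. Listing the rows in a uniformly random order then gives each entry the law $\pi$, and \eqref{eq:cond} applies. Note that $G(l\pi)=\rho^{-2}I$.

If $\rho\le1/(2C_0)$, apply \cref{prop:round} to $l\pi$. It gives
\[
\cond(X)\le\Big(\frac{1+C_0\rho}{1-C_0\rho}\Big)^{1/2}\le1+2C_0\rho ,
\]
which is enough. From now on assume $\rho>1/(2C_0)$, and put
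\[
k=l-n,\qquad s=\frac{\delta^{1+1/(k+1)}}{200}.
\]
By \eqref{eq:normal}, $k\ge l-\mu=\delta l>\delta\mu$, and in particular $k\ge1$.

Draw $\zeta$ from \cref{prop:pool} with $\eta=\delta/2$. Run \cref{alg:barrier} on the list that contains $\zeta_i$ copies of each $u_i$, with $\gamma=s^2$ and all $b_j=2s/K$. Let $\xi_i$ be the number of selected copies of $u_i$. Since $(2s/K)G(\zeta)\succeq sI$, \cref{prop:barrier} applies with $\beta=s$, and $M(b)\succeq(1-s)(2s/K)G(\zeta)$. Parts (a) and (b) of that proposition give
\begin{gather}
s^2I\prec G(\xi)\preceq2KI,\qquad|\xi|\ge n,\label{eq:both}\\
\E\xi_i\le\frac{2s}K\,\E\zeta_i+\frac{\E[\zeta_iu_i^TG(\zeta)^{-1}u_i]}{1-s}
\le\Big(4s+\frac{1+\delta/2}{1-s}\Big)\tau_i\le(1+0.6\,\delta)\tau_i .\label{eq:marg}
\end{gather}

For every pool, the parameter in part (c) satisfies $\nu\le14s\mu+ns/(1-s)\le16s\mu\le k/2$. Letting $t\downarrow1$ in (c) gives $\E|\xi|\le n+k/2$. Markov's inequality with $t=(k+1)/(16s\mu)$ gives
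\[
\P[|\xi|>l]\le\Big(\frac{16es\mu}{k+1}\Big)^{k+1}\le\Big(\frac{44s}\delta\Big)^{k+1}
=0.22^{\,k+1}\,\delta\le0.05\,\delta .
\]
Replace the law of $\xi$ by its conditional law given $|\xi|\le l$. This keeps \eqref{eq:both} and does not increase $\E|\xi|$. By \eqref{eq:marg}, we now have
\[
\E\xi_i\le\frac{1+0.6\,\delta}{1-0.05\,\delta}\,\tau_i\le\frac{\tau_i}{1-\delta}=l\pi_i .
\]

Finally we fill the sample. The deterministic vector $r=l\pi-\E\xi$ is nonnegative, and $|r|=l-\E|\xi|\ge k/2$. Given $\xi$, put
\[
y=\frac{l-|\xi|}{|r|}\,r .
\]
Then $|y|=l-|\xi|$ is an integer in $[0,k]$. Hence $y\le2l\pi$ and $G(y)\preceq2\rho^{-2}I$. Round $y$ to $\xi'$ by \cref{prop:round}, and let $\chi=\xi+\xi'$. Then $|\chi|=l$ and $\E\chi=\E\xi+r=l\pi$. Moreover,
\[
s^2I\prec G(\chi)\preceq\big(2K+2\rho^{-2}+\sqrt2\,C_0\rho^{-1}\big)I .
\]
Since $\rho^{-1}<2C_0$ and $K\le C_1\log(4/\delta)$, it follows that $\cond(G(\chi))^{1/2}$ is at most an absolute constant times $\rho\sqrt{\log(2/\delta)}/s$.
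\end{proof}

The next two statements are the special cases that correspond to Theorems 3.3 and 3.4 of \cite{FGL}. A common scaling of the sampled rows does not affect $\cond(X)$.

\begin{corollary}[Equal Probability Case]
\label{cor:equal}
For every integer $l>m\theta(Q)$, one can draw $l$ unweighted rows of $A$, each uniformly distributed, so that \eqref{eq:main} holds with $\mu=m\theta(Q)$ and probability one.
\end{corollary}

\begin{corollary}[Unequal Probability Case]
\label{cor:unequal}
For every integer $l>n$, one can draw $l$ rows, each equal to $\|q_i\|^{-1}A(i,:)$ with probability $\|q_i\|^2/n$, so that \eqref{eq:main} holds with $\mu=n$ and probability one. In particular, if $l-n\ge\log l$, then
\[
\cond(X)\le C'\,\frac{l}{l-n}\sqrt{\log\frac{2l}{l-n}}
\]
with an absolute constant $C'$.
\end{corollary}

\begin{remark}
For $l\ge1.1\mu$ the bound is an absolute constant. In \cite{FGL} a guarantee at this sampling rate is given only for the Gaussian ensemble.
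\end{remark}

We now show how little can be improved.

\begin{proposition}[Lower Bounds]
\label{prop:lower}
\begin{enumerate}
\item[(a)] Let $1/\theta$ be an integer and $m\ge n/\theta$. There is a $Q$ with $\theta(Q)=\theta$ for which every coupling of $l$ uniform draws is rank deficient with probability at least $1-l/(m\theta)$.
\item[(b)] Fix $d>1$, and let $l=\lfloor dn\rfloor$, $m=n^2$ and $n\to\infty$. There are matrices $Q$ with $\|q_i\|^2=(1+o(1))n/m$ uniformly in $i$, such that every set $S$ of at most $l$ rows has
\[
\sigma_{\min}(Q(S,:))\le\big(1-d^{-1/2}+o(1)\big)\sqrt{l/m}.
\]
If $d\le5/4$, then moreover every list of $l$ rows, weighted as in \cref{cor:equal} or \cref{cor:unequal}, is rank deficient or has $\cond(X)\ge(1-o(1))/(5\delta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), give the columns of $Q$ disjoint supports of size $1/\theta$, with nonzero entries $\sqrt\theta$. The probability that some draw hits the first support is at most $l/(m\theta)$.

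For (b), let $\Omega$ be a standard Gaussian $m\times n$ matrix and let $Q=\Omega(\Omega^T\Omega)^{-1/2}$. With probability tending to one, $\|\Omega^T\Omega/m-I\|=o(1)$ and every row of $\Omega$ has squared norm $(1+o(1))n$. This gives the claim on $\|q_i\|$. It also shows that, up to factors $1+o(1)$, we may work with unweighted rows of $\Omega/\sqrt m$.

Fix a set $S$ of $l$ rows. By the Marchenko--Pastur theorem \cite{MP}, the spectral distribution of $\Omega_S^T\Omega_S/n$ converges to the law with density
\[
\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x}\quad\text{on }[x_-,x_+],\qquad x_\pm=(\sqrt d\pm1)^2 .
\]
For a bounded $1$-Lipschitz function $\phi$, the statistic $n^{-1}\sum_i\phi(\sigma_i(\Omega_S)/\sqrt n)$ is $(1/n)$-Lipschitz in the Frobenius norm. By Gaussian concentration, it deviates from its mean by $t$ with probability at most $2e^{-n^2t^2/2}$. There are only $e^{O(n\log n)}$ sets $S$, so the convergence is uniform in $S$ with probability tending to one. Hence $\sigma_{\min}(\Omega_S)\le(\sqrt d-1+o(1))\sqrt n$ for all $S$. Removing rows cannot increase $\sigma_{\min}$, so the first bound follows.

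Now let $c=d-1\le1/4$. A list of full rank has at least $n$ distinct rows. Its Gram matrix is therefore at most $\Omega_S^T\Omega_S$ plus a positive semidefinite matrix of rank at most $l-n$, for some $S$ of size $l$. So its smallest eigenvalue is at most the $(l-n+1)$th smallest eigenvalue of $\Omega_S^T\Omega_S$. Since $x_-\le c^2/4$ and $x_+\ge4$, the density is at least $0.19\,x^{-1/2}$ on $[c^2/2,1]$. The interval $[c^2/2,16c^2]$ thus has mass greater than $1.2c$, and the smallest eigenvalue of the list is at most $16c^2n$ for large $n$. By the trace, its largest eigenvalue is at least $(1-o(1))n$. Hence $\cond(X)\ge(1-o(1))/(4c)$. Finally $\delta\to c/d\ge4c/5$.
\end{proof}

\paragraph{Summary}
The threshold $l>\mu$ in \cref{thm:main} is sharp, and so is the edge in \cref{thm:edge} when $l\ll m$. For $l-n\ge\log(1/\delta)$, the bound \eqref{eq:main} is optimal up to a constant and the factor $\sqrt{\log(2/\delta)}$. We do not know whether that factor is necessary, or whether the extra exponent $1/(l-n+1)$ is needed for smaller $l-n$. The constant $C$ is large and has not been optimized. \Cref{thm:main} is an existence statement, since its last step uses the vector $\E\xi$; we claim a running time only for \cref{thm:edge}.

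\section{Applications}
\label{sec:app}

Both examples use the prescribed probabilities, which a deterministic row selection does not provide.

\subsection{Rows with prices}

Suppose that fetching row $i$ costs $c_i$, for example because the rows are stored on different nodes. The coupling of \cref{thm:main} has expected cost exactly $l\sum_i\pi_ic_i$, for all price vectors at once. So for each price vector there is a list of $l$ rows that satisfies \eqref{eq:main} and costs no more than the average independent sample of size $l$. There is no additive term involving $\max_ic_i$.

\subsection{Least squares}

Let $x_*$ minimize $\|Ax-f\|$, and let $r_*=f-Ax_*$. Draw $S$ from \cref{thm:edge} with $p=l/m$, where $m\theta(Q)<l<m$. Let $\hat x$ solve the unweighted least squares problem on the rows in $S$. Then
\[
\|A(\hat x-x_*)\|\le\frac{\|r_*(S)\|}{\sigma_{\min}(Q(S,:))},\qquad
\E\|r_*(S)\|^2\le p\|r_*\|^2 .
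\]
Since $r_*$ is orthogonal to the range of $A$, every right-hand side $f$ satisfies
\[
\E\|A\hat x-f\|^2\le\Big(1+\frac1{(1-\rho)^2}\Big)\|r_*\|^2 ,\qquad\rho=\sqrt{m\theta(Q)/l},
\]
while each entry of $f$ is read with probability at most $l/m$.

\appendix

\section{Proof of the unbiased rounding estimate}
\label{app:round}

We use the theorem of Kyng, Luh and Song \cite[Theorem 1.4]{KLS} in its form for signs: for any vectors $f_1,\dots,f_r$ there are $\epsilon_1,\dots,\epsilon_r\in\{\pm1\}$ with
\begin{equation}
\label{eq:KLS}
\Big\|\sum_a\epsilon_af_af_a^T\Big\|\le4\,\Big\|\sum_a\|f_a\|^2f_af_a^T\Big\|^{1/2}.
\end{equation}
The rest is the digit-by-digit rounding of Lov\'asz, Spencer and Vesztergombi \cite{LSV}, with a random global sign at each digit. Related unbiased statements appear in \cite{Erc}.

\begin{proof}[Proof of \cref{prop:round}]
If $|y|$ is not an integer, add a zero vector of weight $\lceil|y|\rceil-|y|$, and delete it at the end. So assume that $|y|$ is an integer and that there are $N$ vectors.

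Choose $J$ with $2^J\ge N$. Let $s_j=y_1+\dots+y_j$, let $U$ be uniform on $[0,1)$, and put
\[
y_j^{(J)}=2^{-J}\big(\lfloor2^Js_j+U\rfloor-\lfloor2^Js_{j-1}+U\rfloor\big).
\]
This vector is nonnegative, has mean $y$ and has sum $|y|$. Each entry moves by less than $2^{-J}$, so $\|G(y^{(J)})-G(y)\|\le1$.

Suppose $y^{(t)}$ has entries in $2^{-t}\Z_{\ge0}$ and sum $|y|$, where $t\ge1$. Put $a_t=\|G(y^{(t)})\|$. The set $O$ of indices $j$ for which $2^ty_j^{(t)}$ is odd has even size, and $\sum_{j\in O}u_ju_j^T\preceq2^ta_tI$. Split $O$ into pairs $(j,j')$, and for each pair let $f\in\R^{2n}$ stack $u_j$ on $u_{j'}$. Then $\|f\|^2\le2$ and $ff^T\preceq2\operatorname{diag}(u_ju_j^T,u_{j'}u_{j'}^T)$. By \eqref{eq:KLS}, there are signs $\epsilon$ for the pairs such that both diagonal blocks of $\sum\epsilon ff^T$ have norm at most $8(2^ta_t)^{1/2}$.

Multiply all these signs by one fair random sign. For each pair, add $\epsilon2^{-t}$ to entry $j$ and subtract it from entry $j'$. The result $y^{(t-1)}$ has entries in $2^{-(t-1)}\Z_{\ge0}$, sum $|y|$ and conditional mean $y^{(t)}$. Moreover,
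\[
\|G(y^{(t-1)})-G(y^{(t)})\|\le16\cdot2^{-t/2}\sqrt{a_t},
\qquad\text{so}\qquad\sqrt{a_{t-1}}\le\sqrt{a_t}+8\cdot2^{-t/2}.
\]
Since $\sum_{t\ge1}2^{-t/2}<5/2$, every $\sqrt{a_t}$ is at most $\sqrt{B+1}+20$. Therefore $\zeta=y^{(0)}$ satisfies
\[
\|G(\zeta)-G(y)\|\le1+40\big(\sqrt{B+1}+20\big)\le900\sqrt B .
\]
\end{proof}

\end{document}
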